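# On the Asymptotic Widths and Minimax Mean Square Error of Sobolev Classes of Increasing Order

Claude

*Autonomous unpublished manuscript*

The Kolmogorov widths $d_N$ in $L_q$ of the class $\|g^{(k)}\|_p\le 1$ on $[-1,1]$ are studied when the order $k$ grows with the dimension $N$. For an explicit function $F$, they equal $[kF((N+\frac12)/k)]^{-k}$ up to a factor $N^{O(1)}$, for all $2\le k\le N$ and $1\le p,q\le\infty$. For $p=q=2$ the factor tends to 1 if $k\to\infty$ and $N/k$ stays in a compact subset of $(1,\infty)$. We deduce the exact asymptotic minimax Mean Square Error (integrated, at interior points, and at the endpoints) over $\|g^{(k)}\|_p\le M$, $p\ge2$, in Gaussian white noise of level $\varepsilon$, provided that $k\to\infty$ and $\log^+(M/\varepsilon)=o(k^2)$. Under the same conditions, a data-driven choice of the order attains the integrated minimax risk.

## 1. INTRODUCTION

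Error bounds for functions with $k$ derivatives are usually derived with $k$ held fixed. For very smooth functions, however, the best order depends on the sample size $n$. Müller [11] studied this for regression on a bounded interval. He followed the bias and variance constants of compactly supported kernels as their order tends to infinity. Under a boundedness condition on the derivatives he obtained a Mean Square Error (MSE) of order $k/n$, where $(2k/e)^{2k}\sim n$, and he asked how $k$ should be chosen from the data.

Behind this lies a question that refers to no particular kernel: what is the smallest possible error on an interval, as a function of both the order and the sample size?

The deterministic part of this question goes back to Kolmogorov [8]. Let $W_p^k$ be the class of real functions on $[-1,1]$ with absolutely continuous $g^{(k-1)}$ and $\|g^{(k)}\|_p\le1$, and let

$$d_N(W_p^k,L_q)=\inf_{\dim S\le N}\ \sup_{g\in W_p^k}\ \inf_{f\in S}\|g-f\|_q,\qquad N\ge k .$$

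We write $d_N$ when $p=q=2$. The numbers $d_N^{-2}$ are the eigenvalues of $(-1)^k d^{2k}/dx^{2k}$ with clamped ends. Bressan, Floater, and Sande [2] give the bounds

$$\frac\pi2(N-k+1)\le d_N^{-1/k}\le\frac\pi2N \tag{1}$$

and discuss the approximation $d_N^{-1/k}\approx\frac\pi2(N-\frac{k-1}2)$ for fixed $k$. At the other extreme, Böttcher and Widom [1] proved that $d_k^{-2}\sim\sqrt{8\pi k}\,(2k/e)^{2k}$. When $N/k$ tends to a limit in $(1,\infty)$, the bounds (1) leave a gap in $d_N$ that is exponential in $k$, and we know of no earlier asymptotic formula.

For $\nu>1$ define $s=s(\nu)>0$ and $F(\nu)$ by

$$\sum_{j=0}^\infty\frac1{\cosh^2(js)}=\nu,\qquad F(\nu)=\frac2e\exp\int_1^\nu s(x)\,dx, \tag{2}$$

and put $F(1)=2/e$. The quantity that governs the widths is

$$\omega_N=k\,F\!\left(\frac{N+1/2}{k}\right). \tag{3}$$

Theorem 1 shows that $d_N(W_p^k,L_q)=N^{O(1)}\omega_N^{-k}$, uniformly in $2\le k\le N$ and $1\le p,q\le\infty$. Theorem 2 shows that

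$$d_N\sim\omega_N^{-k}$$

if $k\to\infty$ and $N/k$ stays in a compact subset of $(1,\infty)$. Here and below, $\sim$ means that the ratio tends to 1. Both upper bounds are attained by the polynomials of degree less than $k$, supplemented by $N-k$ explicitly given real frequencies.

The statistical consequences are derived in the Gaussian white noise version of the regression model, under the conditions stated in the abstract. Theorem 3 gives the exact minimax MSE. Its spatial profile changes from the arcsine density to the uniform density as the signal-to-noise ratio grows. Theorem 4 shows that the selection rule suggested in [11], applied to our approximating spaces, attains the integrated minimax risk.

For fixed $k$, the exact integrated risk is due to Pinsker [14] and Nussbaum [12]. For analytic functions, exact constants in the absence of a boundary are given in [5], and rates on an interval in [7]. Zhu [20] obtains rates, without constants, for a growing order of smoothness. Data-driven choice of the kernel order was studied for densities by Hall and Marron [6], and fitting by polynomials of fixed degree plus trigonometric terms by Eubank and Speckman [3].

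Several ideas in the proofs are classical. Prescribing zeros in order to bound eigenvalues or widths is found in Landau [9] and in Fisher and Micchelli [4]. For external fields and the discretization of potentials see [16]. Elliptic integrals occur in Widom's eigenvalue asymptotics [18] for a fixed convolution kernel, and the factor 2 in Lemma 6 arises as in his treatment of arcs [19].

Section 2 solves an extremal problem for subharmonic functions in the frequency plane. Section 3 treats the widths and Section 4 the MSE. The letter $C$ denotes positive constants, which are absolute unless stated otherwise.

## 2. PROPERTIES OF AN EXTREMAL POTENTIAL

**LEMMA 1.** *With $s=s(\nu)$,*

$$F(\nu)=2\Big(\sum_{j\ge0}e^{-j(j+1)s}\Big)^2e^{s(\nu-1)-1}. \tag{4}$$

*The quotient $F(\nu)/\nu$ increases from $2/e$ to $\pi/2$ on $[1,\infty)$.*

*Proof.* Integration by parts gives

$$\int_1^\nu s(x)\,dx=s(\nu-1)+\sum_{j\ge1}\frac{1-\tanh js}{j}.$$

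Expanding in powers of $e^{-2s}$, we see that the last sum is twice the logarithm of $\prod_{j\ge1}(1-e^{-4js})/(1-e^{-(4j-2)s})$. By Gauss' identity this product equals the sum in (4).

Comparison of the series in (2) with an integral gives $d\log F/d\log\nu=s\nu>1$. As $s\to0$, we have $s\nu\to1$, and the sum in (4) is asymptotic to $\frac12\sqrt{\pi/s}$. ∎

**LEMMA 2.** *Let $k>0$, $\nu>1$, and $\omega=kF(\nu)$. There are numbers $0<\alpha<\omega<\beta$ and a subharmonic function $\Phi$ on $\mathbb C$, symmetric in both axes, with the following properties. Put $I_0=[-\alpha,\alpha]$ and $I_1=\mathbb R\setminus(-\beta,\beta)$.*

(i) *The Riesz measure of $\Phi$ is $k\delta_0+\mu$, where $d\mu=\pi^{-1}X(\xi)\,d\xi$ on $\mathbb R$. The function $X$ is continuous and $0\le X\le1$. It is positive exactly in the interior of $I_0\cup I_1$, and it increases strictly from 0 to 1 on $[\beta,\infty)$.*

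(ii) *$\Phi(\xi)\le|\operatorname{Im}\xi|+\min\{0,\,k\log|\xi/\omega|\}$. On the real axis, equality holds exactly on $I_0\cup I_1$. Moreover, $\Phi(\xi)-|\operatorname{Im}\xi|$ is bounded as $\xi\to\infty$.*

(iii) *$\mu(I_0)=k(\nu-1)$ and $\beta+\int_\beta^\infty(1-X)\,d\xi=\pi k\nu/2$.*

*Proof. Construction.* We use the standard theory of Jacobian elliptic functions [17, Chapters 21–22]. Let $\mathbf K,\mathbf E,\mathbf K',\mathbf E'$ be the complete elliptic integrals for the modulus $\kappa$ determined by $\pi\mathbf K'/(2\mathbf K)=s(\nu)$. Put

$$\beta=2k\mathbf K/\pi,\qquad\alpha=\kappa\beta,\qquad c^2=\beta^2(1-\mathbf E/\mathbf K).$$

In the upper half-plane let $R(w)=\sqrt{(w^2-\alpha^2)(w^2-\beta^2)}$, with $R(w)\sim w^2$ at infinity, and define

$$H(\xi)=k-i\int_0^\xi\frac{w^2-c^2}{R(w)}\,dw,\qquad\Phi(\xi)=\operatorname{Re}\int_\beta^\xi H(w)\frac{dw}w .$$

Extend $\Phi$ by $\Phi(\bar\xi)=\Phi(\xi)$. Since $H(-\bar\xi)=\overline{H(\xi)}$, it is symmetric in both axes.

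On $(0,\alpha)$, $(\alpha,\beta)$, and $(\beta,\infty)$, the function $R$ equals $-|R|$, $i|R|$, and $|R|$, respectively. The definition of $c$ and Legendre's relation give

$$\int_0^\alpha\frac{c^2-w^2}{|R|}\,dw=0,\qquad\int_\alpha^\beta\frac{w^2-c^2}{|R|}\,dw=\beta\mathbf E'-\frac{c^2}\beta\mathbf K'=k .$$

Thus $0<c<\alpha$, and on $[\alpha,\beta]$ the function $H$ is real and decreases from $k$ to 0. Furthermore, $H=k-i\xi X$ on $I_0$ and $H=-i\xi X$ on $I_1$, where $X$ is even and

$$X(\xi)=\frac1\xi\int_0^\xi\frac{c^2-w^2}{|R|}\,dw\quad(0<\xi\le\alpha),\qquad X(\xi)=\frac1\xi\int_\beta^\xi\frac{w^2-c^2}{|R|}\,dw\quad(\xi\ge\beta). \tag{5}$$

Put $X=0$ in the two gaps. At infinity, $H=-i\xi+h_0+O(1/\xi)$. The constant $h_0$ is real by symmetry, and imaginary because $\operatorname{Re}H=0$ on $I_1$. Hence $h_0=0$.

The first integrand in (5) is at most 1 and changes sign once, so $0<X\le1$ inside $I_0$. The second integrand, say $f$, exceeds 1, and $h_0=0$ gives $X(\xi)=1-\xi^{-1}\int_\xi^\infty(f-1)\,dw$. This function increases strictly to 1.

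The derivative of $\Phi-k\log|\xi|$ in the imaginary direction is $\operatorname{Re}[i(H-k)/\xi]$. It is bounded and harmonic in the upper half-plane, with boundary values $X$. This proves (i). At $\xi=iy$ it equals $1-k/y+O(y^{-2})$, so its Poisson representation yields

$$\int_{\mathbb R}(1-X)\,d\xi=\pi k. \tag{6}$$

Define $\omega'$ by $k\log(\omega'/\alpha)=\int_\alpha^\beta H\,dw/w$. Since $0<H<k$ in the gap, we have $\alpha<\omega'<\beta$. On the real axis $\Phi'=\operatorname{Re}H/\xi$, which gives (ii) there with $\omega'$ in place of $\omega$. The Phragmén–Lindelöf principle extends both upper bounds to the plane.

*Evaluation of the constants.* The function

$$v(\xi)=-k\int_0^\xi\frac{dw}{R(w)} \tag{7}$$

maps the upper half-plane onto the rectangle $|\operatorname{Re}v|<\pi/2$, $0<\operatorname{Im}v<s$. Its inverse is $\xi=\alpha\operatorname{sn}(2\mathbf Kv/\pi)$. On $(0,\alpha)$ we have $\xi X=\beta Z(2\mathbf Kv/\pi)$, where $Z$ is Jacobi's zeta function. The Fourier series of $Z$ and the product formula for sn give

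$$\xi X=2k\sum_{j\ge1}\frac{\sin2jv}{\sinh2js},\qquad\log\frac\xi\alpha=-\frac{s+\log\kappa}2+\log(2\sin v)+\sum_{j\ge1}\frac{1-\tanh js}j\cos2jv .$$

The second expansion implies

$$\int_0^\alpha\sin(2jv)\frac{d\xi}\xi=\frac\pi2\tanh js,\qquad\int_0^\alpha v\,\frac{d\xi}\xi=\frac\pi4(s+\log\kappa).$$

Therefore $\mu(I_0)=2k\sum_{j\ge1}\tanh js/\sinh2js=k(\nu-1)$. Together with (6), this proves (iii).

At infinity $v=is+k/\xi+O(\xi^{-3})$, so $vH/\xi=s-ik/\xi+O(\xi^{-2})$. By Cauchy's theorem, $\int_{-T}^T(vH/\xi-s)\,d\xi\to-\pi k$. The real part of $vH/\xi$ is $kv/\xi$ on $I_0$, $\pi H/(2|\xi|)$ in the gaps, and $sX$ on $I_1$. Using (iii), we obtain

$$\tfrac12(s+\log\kappa)+\log(\omega'/\alpha)-s\nu=-1 .$$

Thus $\omega'=\beta\sqrt\kappa\,e^{s(\nu-1/2)-1}$. In terms of the theta constants of nome $e^{-2s}$,

$$\beta\sqrt\kappa/k=\vartheta_2\vartheta_3=2e^{-s/2}\Big(\sum_{j\ge0}e^{-j(j+1)s}\Big)^2 .$$

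Now (4) gives $\omega'=\omega$. ∎

The quantities $\alpha/k$, $\beta/k$, $X(kz)$, and $\Phi(kz)/k$ do not depend on $k$ and are continuous in $\nu$. We shall use the decomposition $\Phi=k\log|\xi|+\Phi_0+\Phi_1$, where

$$\Phi_0(\xi)=\int_{I_0}\log|\xi-t|\,d\mu(t),\qquad\Phi_1(\xi)=\mathrm{const}+\int_\beta^\infty\log\Big|1-\frac{\xi^2}{t^2}\Big|\,d\mu(t).$$

It holds because the difference of the two sides is an even harmonic function of at most linear growth. Each $\Phi_j$ is continuous, is harmonic off $I_j$, and has Lipschitz constant at most 1 in the imaginary direction.

Finally, we define a probability density on $(-1,1)$ by

$$\rho_\nu(t)=\frac{\xi}{\pi k\nu},\qquad\text{where }\xi\ge\beta\text{ solves }X(\xi)=|t|. \tag{8}$$

Its integral is 1 by (iii). Put $\rho_1(t)=1/(\pi\sqrt{1-t^2})$ and $\rho_\infty=1/2$. Then $\rho_\nu$ depends continuously on $\nu\in[1,\infty]$, locally uniformly in $t$. Indeed, as $\nu\to1$ we have $\alpha/k\to0$, $\beta/k\to1$, and $X(kz)\to\sqrt{1-z^{-2}}$ for $z>1$. For $\nu\to\infty$, use that $\rho_\nu$ increases with $|t|$ and that $\rho_\nu\ge F(\nu)/(\pi\nu)\to1/2$.

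## 3. ASYMPTOTIC BEHAVIOR OF THE WIDTHS

Let $2\le k\le N$ be integers and put $m=N-k$. We apply Lemma 2 with $\nu=(N+\frac12)/k$. Then $\omega=\omega_N$, $\mu(I_0)=m+\frac12$, and $2N/e<\omega<\beta<2N$.

Put $\Theta(t)=\mu[-\alpha,t]$ on $I_0$ and $\Theta(t)=\mu[\beta,t]$ on $[\beta,\infty)$. Consider the points where $\Theta+\frac14$ is an integer. There are $m$ such points $\xi_1,\dots,\xi_m$ in $I_0$, symmetric about 0, and a sequence $\eta_1<\eta_2<\cdots$ in $(\beta,\infty)$. Our approximating space is

$$S_{k,N}=\{f\text{ real}:\ f^{(k)}\in\operatorname{span}(e^{i\xi_1x},\dots,e^{i\xi_mx})\}.$$

It has dimension $N$. Define

$$w_0=e^{\Phi_0}|\xi^2-\alpha^2|^{-1/4},\qquad w_1=e^{\Phi_1}|\xi^2-\beta^2|^{-1/4},$$

$$P_0(\xi)=\prod_{l=1}^m(\xi-\xi_l),\qquad P_1(\xi)=w_1(0)\prod_{l\ge1}\Big(1-\frac{\xi^2}{\eta_l^2}\Big),\qquad A_j=\frac{|P_j|}{w_j}.$$

Let $D=\frac12-\{\Theta+\frac14\}$, where the braces denote the fractional part. Integration by parts gives

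$$\log A_0=\operatorname{Re}\int_{I_0}\frac{D(t)}{\xi-t}\,dt,\qquad\log A_1=\operatorname{Re}\int_\beta^\infty D(t)\Big(\frac1{\xi-t}-\frac1{\xi+t}+\frac2t\Big)dt. \tag{9}$$

We write $\Lambda=N+|\xi|$.

**LEMMA 3.** *For $j=0,1$ we have $|P_j|\le\Lambda^Ce^{\Phi_j}$ on $\mathbb C$. If $|\operatorname{Im}\xi|\ge1$, or if $\operatorname{Re}\xi$ is not interior to $I_j$, then also $|P_j|\ge\Lambda^{-C}e^{\Phi_j}$.*

*Proof.* For $|\operatorname{Im}\xi|\ge1$, both integrals in (9) are at most $C\log\Lambda$ in modulus. For the second, note that the bracket is $O(|\xi|^2/t^3)$ when $t\ge2|\xi|$.

Now move vertically from $x+i$ to $x$. The function $\Phi_j$ changes by at most 1, and $|P_j|$ decreases. If $x$ is not interior to $I_j$, the $l$th zero on either side of $x$ is at distance at least $\pi(l-\frac14)$, because $X\le1$. In that case $|P_j|$ decreases by at most a bounded factor. ∎

We recall the dual description of the approximation error. Let $S$ contain the polynomials of degree less than $k$, as it must if its error on $W_p^k$ is finite. If a measure $\tau$ on $[-1,1]$ annihilates $S$, its Peano kernel

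$$u(y)=\frac1{(k-1)!}\int(x-y)_+^{k-1}\,d\tau(x)$$

vanishes outside $[-1,1]$ and satisfies $u^{(k)}=(-1)^k\tau$ and $\int g\,d\tau=\int g^{(k)}u$. The transforms $V(\xi)=\int e^{i\xi x}d\tau$ and $U(\xi)=\int e^{i\xi x}u\,dx$ are related by $V=(i\xi)^kU$. In particular,

$$\sup_{g\in W_2^k}\operatorname{dist}_2(g,S)=\sup_u\frac{\|u\|_2}{\|u^{(k)}\|_2}. \tag{10}$$

Here $u\ne0$ is real or complex, is supported in $[-1,1]$, and has $u^{(k)}\in L_2(\mathbb R)$ orthogonal to $S$. If $\dim S\le N$, this orthogonality imposes at most $m$ linear conditions. For $S=S_{k,N}$ it says that $U/P_0$ is entire.

**LEMMA 4.** *If $\tau$ annihilates $S_{k,N}$ and has total variation at most 1, then $|V|\le\Lambda^Ce^\Phi$ on $\mathbb C$.*

*Proof.* The function $f=V/(\xi^kP_0)$ is entire, and

$$\log|f|-\Phi_1=\log|V|-\Phi+\Phi_0-\log|P_0|$$

is subharmonic off $I_1$. Since $|V|\le e^{|\operatorname{Im}\xi|}$, Lemmas 2 and 3 bound it by $C\log\Lambda$ on $I_1$, and by $C\log\Lambda+O(1)$ as $\xi\to\infty$.

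The function $\log|\beta+\sqrt{\beta^2-\xi^2}|$, with the root of positive real part, is harmonic off $I_1$ and comparable to $\log\Lambda$. Subtract a large absolute multiple of it and apply the maximum principle for functions bounded above. This gives $|f|\le\Lambda^Ce^{\Phi_1}$ everywhere. The upper bound for $P_0$ completes the proof. ∎

**THEOREM 1.** *For all $2\le k\le N$ and $1\le p,q\le\infty$,*

$$N^{-C}\omega_N^{-k}\le d_N(W_p^k,L_q)\le\sup_{g\in W_p^k}\operatorname{dist}_q(g,S_{k,N})\le N^C\omega_N^{-k}.$$

*Proof.* For $\tau$ as in Lemma 4, Lemma 2(ii) gives $|U|\le N^C\omega^{-k}$ on $[-\omega,\omega]$. On the rest of the real line $|U|\le|\xi|^{-k}$. By Fourier inversion, $\|u\|_\infty\le N^C\omega^{-k}$. The Hahn–Banach theorem now yields

$$\operatorname{dist}_\infty(g,S_{k,N})\le N^C\omega^{-k}\|g^{(k)}\|_1,$$

which proves the upper bound for all $p,q$.

For the lower bound, let $P^*$ be $P_1$ with the factors belonging to $\eta_1,\dots,\eta_J$ omitted, where $J$ is a large absolute constant. By Lemma 2(iii), $\eta_J\le\pi(N+J)$. So for $|\operatorname{Im}\xi|\ge1$, each omitted factor has modulus at least $\Lambda^2/(CN^4)$. On $I_0$ it has modulus at most 1. Lemma 3 and the monotonicity of $|P^*|$ in $|\operatorname{Im}\xi|$ give

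$$|P^*|\le N^C\Lambda^{-2}e^{\Phi_1}\ \text{ on }\mathbb C,\qquad|P^*|\ge N^{-C}e^{\Phi_1}\ \text{ on }I_0 .$$

Let $U=QP^*$, where $Q$ is a polynomial of degree at most $m$. On $I_0$ we have $\Phi_0+\Phi_1=-k\log\omega$, and therefore

$$|Q|e^{-\Phi_0}\le N^C\omega^k\max_{I_0}|U| .$$

As $m\le\mu(I_0)$, the maximum principle extends this inequality to $\mathbb C$. Hence

$$|\xi^kU(\xi)|\le N^C\omega^k\Lambda^{-2}e^{|\operatorname{Im}\xi|}\max_{I_0}|U| .$$

By the Paley–Wiener theorem, $U$ is the transform of a function $u\in C^k(\mathbb R)$ supported in $[-1,1]$, and $\|u^{(k)}\|_\infty\le N^C\omega^k\|u\|_1$.

Given $S$ as above with $\dim S\le N$, choose $Q\ne0$ such that $u^{(k)}\perp S$. Passing to the real or imaginary part of $u$ costs at most a factor 2. Take $g^{(k)}=\frac12\operatorname{sign}u$, so that $g\in W_p^k$. For every $f\in S$,

$$\tfrac12\|u\|_1=\Big|\int u^{(k)}(g-f)\Big|\le N^C\omega^k\|u\|_1\|g-f\|_q .\qquad∎$$

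**COROLLARY 1.** *As $N\to\infty$, we have $d_N^{-1/k}\sim kF(N/k)$ uniformly in $1\le k\le N$.*

*Proof.* Use Theorem 1 for $k\ge\sqrt N$. For $k<\sqrt N$, use (1) and Lemma 1. ∎

To remove the factor $N^{O(1)}$ we need finer information on $A_0$ and $A_1$. In the next two lemmas,

$$k\to\infty,\qquad N/k\to\nu_0\in(1,\infty), \tag{11}$$

and constants may depend on $\nu_0$. Limits of functions are taken in the variable $z=\xi/k$. In this variable $\alpha$, $\omega$, and $\beta$ have distinct positive limits. Integration by parts shows that $e^{2\pi i\Theta}\to0$ weakly, that is, when tested against integrable functions.

**LEMMA 5.** *Under (11), the functions $A_j$ are uniformly bounded on $\mathbb C$. Moreover, $A_j\to1$ uniformly on $I_{1-j}$, and $A_j^2\to2$ weakly on $I_j$.*

*Proof.* Let $I$ be $I_0$ or $[\beta,\infty)$, and let $d(w)$ be the distance from $w$ to the nearest finite endpoint $a$ of $I$. By (5), $X(w)$ is the product of $\sqrt{1-w^2/\alpha^2}$, respectively $\sqrt{1-\beta/w}$, and a function that is analytic and positive on the closure of $I$ in the Riemann sphere.

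Let $T_\theta$ be the isosceles triangle over $I_0$ with base angles $\theta$, respectively the sector $0<\arg(w-\beta)<\theta$. For small fixed $\theta$, the functions $X$ and $\Theta$ continue analytically to $T_\theta$. There both $\operatorname{Re}X$ and $|X|$ are comparable to $\min(1,\sqrt{d/k})$. Since $\Theta'=X/\pi$, we have $\operatorname{Im}\Theta>0$ in $T_\theta$.

On the upper boundary $\Gamma$ of $T_\theta$ or of $T_{\theta/2}$, both $\operatorname{Im}\Theta$ and $|\Theta-\Theta(a)|$ are comparable to $d\min(1,\sqrt{d/k})$. Also $e^{2\pi i\Theta(a)}=\pm1$. It follows that

$$\ell(w)=\log\big(1-ie^{2\pi i\Theta(w)}\big)$$

is analytic in $T_\theta$ and satisfies $|\ell|\le Ce^{-2\pi\operatorname{Im}\Theta}$ on $\Gamma$. Thus $\int_\Gamma|\ell|\,|dw|\le Ck^{1/3}$.

On $I$ we have $D=(\bar\ell-\ell)/(2\pi i)$. For $\operatorname{Im}\xi>0$, choose $T\in\{T_\theta,T_{\theta/2}\}$ so that its upper boundary $\Gamma$ is at distance at least $d(\xi)/C$ from $\xi$. Move the integral containing $\ell$ to $\Gamma$, and the integral containing $\bar\ell$ to the reflection of $\Gamma$. We obtain

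$$\operatorname{Re}\int_I\frac{D(t)}{\xi-t}\,dt=\mathbf 1_T(\xi)\log\big|1-ie^{2\pi i\Theta(\xi)}\big|+O\Big(\frac{k^{1/3}}{d(\xi)}\Big). \tag{12}$$

For unbounded $I$, this deformation also shows that the improper integral converges. The formula extends to real $\xi$ by taking limits, and to the lower half-plane by symmetry.

Insert (12) in (9), using it at $\xi$, $-\xi$, and $0$ in the case of $A_1$. We find that $A_j\to1$ uniformly on $I_{1-j}$. Inside $I_0$, respectively $[\beta,\infty)$, we find that $A_j^2=2+2\sin2\pi\Theta+o(1)$. Since $A_1$ is even, this gives the weak limits once boundedness is known.

Formula (12) also gives $A_j\le C$ outside the discs of radius $k^{1/3}$ about the endpoints of $I_j$. On a concentric disc of twice this radius, $\mu$ has density $O(k^{-1/3})$. Hence $\Phi_j$ differs there from a harmonic function by $O(1)$. The maximum principle applied to $P_j$ extends the bound into the discs. ∎

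Let $\Omega_j$ be the complement of $I_j$ in the Riemann sphere, with $\infty$ counted in $I_1$. There is a function $G_j$, analytic on $\mathbb C\setminus I_j$, with $|G_j|=w_j$. For $j=1$ this holds because the domain is simply connected. For $j=0$ it holds because $\mu(I_0)-\frac12=m$ is an integer, and then $|G_0|\sim|\xi|^m$ at infinity.

The quotient $\zeta=G_{j,+}/G_{j,-}$ of the upper and lower boundary values is a unimodular constant times $e^{\pm2\pi i\Theta}$, with $\Theta$ extended evenly to $I_1$. So $\zeta\to0$ weakly. We use the measure $|dv|=k\,|d\xi|/|R|$ coming from (7).

**LEMMA 6.** *Under (11), suppose that $\psi$ belongs to the Hardy space $H^2(\Omega_j)$, that $G_j\psi$ is entire, and that $\int_{I_j}|\psi|^2|dv|\le1+o(1)$. Then the functions $\psi$ are locally uniformly bounded in the limiting domain, and*

$$2\int_{I_{1-j}}|\psi|^2\,|dv|\le1+o(1).$$

*Proof.* Rescale so that $I_j$ is a fixed set. On $I_j$ the measure $|dv|$ has a density with respect to harmonic measure that converges uniformly to a positive continuous limit. Thus the functions $\psi$ are bounded in $H^2$. Along a subsequence they converge to some $\psi^*$, weakly in $H^2$ and locally uniformly.

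We have $\psi_-=\zeta\psi_+$ and $\zeta\to0$ weakly. Hence, in $L_2(I_j,|dv|)$,

$$0\le\|\psi_+-\psi_+^*-\bar\zeta\psi_-^*\|^2=\|\psi_+\|^2-\|\psi_+^*\|^2-\|\psi_-^*\|^2+o(1).$$

Therefore $\|\psi_+^*\|^2+\|\psi_-^*\|^2\le1$.

Consider the closed level curves of $\operatorname{Im}v$, extended symmetrically to the lower half-plane. By Green's formula, a function harmonic in $\Omega_j$ has the same integral with respect to $|dv|$ over all these curves. The two extreme curves are $I_0$ and $I_1$, each traversed twice. Apply this to the Poisson integral of the boundary values of $|\psi^*|^2$, which majorizes $|\psi^*|^2$. We get

$$2\int_{I_{1-j}}|\psi^*|^2|dv|\le\|\psi_+^*\|^2+\|\psi_-^*\|^2\le1 .\qquad∎$$

**THEOREM 2.** *If $k\to\infty$ and $N/k$ stays in a compact subset of $(1,\infty)$, then*

$$d_N\sim\sup_{g\in W_2^k}\operatorname{dist}_2(g,S_{k,N})\sim\Big[kF\Big(\frac{N+1/2}k\Big)\Big]^{-k}.$$

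*Proof.* We may assume (11). If $U=P_jG_{1-j}\psi$, then on the real axis

$$k\,|\xi^kU|^2\,d\xi=A_j^2\,|\psi|^2e^{2\Phi}\,|dv|. \tag{13}$$

*Upper bound.* For each $k$, take any $u$ admissible in (10) for $S_{k,N}$, normalized by $k\int|\xi^kU|^2=1$. Put $\psi=U/(P_0G_1)$. By (13) and Lemma 5,

$$\int_{I_1}|\psi|^2|dv|\le1+o(1).$$

The function $\psi$ is bounded on bounded sets and is $O(|\xi|)$ at infinity. It is therefore a bounded multiple of the outer function $\beta+\sqrt{\beta^2-\xi^2}$. By Smirnov's theorem $\psi\in H^2(\Omega_1)$, so Lemma 6 applies.

With $\gamma=(\omega+\beta)/2$ we have

$$k\omega^{2k}\int|U|^2\le(\omega/\gamma)^{2k}+\int_{|\xi|\le\gamma}A_0^2|\psi|^2\,e^{2\Phi}|\omega/\xi|^{2k}\,|dv| .$$

By Lemma 2(ii), the factor $e^{2\Phi}|\omega/\xi|^{2k}$ is at most 1, equals 1 on $I_0$, and tends to 0 in the gaps. The functions $\psi$ are bounded and equicontinuous on the rescaled range of integration. By Lemmas 5 and 6, the right side is

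$$2\int_{I_0}|\psi|^2|dv|+o(1)\le1+o(1).$$

Thus $\|u\|_2\le(1+o(1))\,\omega^{-k}\|u^{(k)}\|_2$.

*Lower bound.* Let $U=QP_1$ with $\deg Q\le m$. By Lemma 5, $\xi^kU=O(|\xi|^{-1}e^{|\operatorname{Im}\xi|})$ at infinity. So $U$ is the transform of a function $u$ supported in $[-1,1]$ with $u^{(k)}\in L_2(\mathbb R)$.

Given $S$ of dimension at most $N$ containing the polynomials of degree less than $k$, choose $Q$ so that $u^{(k)}\perp S$ and $k\omega^{2k}\int|U|^2=1$. The function $\psi=Q/G_0$ is bounded and analytic in $\Omega_0$. By (13) and Lemma 5, $\int_{I_0}|\psi|^2|dv|\le1+o(1)$.

With $\gamma=(\alpha+\omega)/2$, the same reasoning as before gives

$$k\int|\xi^kU|^2\le(\gamma/\omega)^{2k}+\int_{|\xi|\ge\gamma}A_1^2|\psi|^2e^{2\Phi}|dv|=2\int_{I_1}|\psi|^2|dv|+o(1)\le1+o(1).$$

Now apply (10). ∎

The restriction on $N/k$ cannot be dropped entirely. As $\nu\to1$, we have $s(\nu)=\frac12\log(4/(\nu-1))+o(1)$, so that $\omega_k^{2k}\sim\sqrt{8ek}\,(2k/e)^{2k}$. The result of [1] then gives $\omega_k^kd_k\to(e/\pi)^{1/4}\approx0.964$.

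## 4. MINIMAX MEAN SQUARE ERROR

We observe

$$dY(x)=g(x)\,dx+\varepsilon\,dB(x),\qquad-1\le x\le1,$$

where $B$ is a Brownian motion and $\varepsilon$ is known. This is the continuous counterpart of $n$ equidistant observations with error variance $\sigma^2$, with $\varepsilon^2=2\sigma^2/n$. Let $\mathcal W=\{g:\|g^{(k)}\|_p\le M\}$, where $2\le p\le\infty$. The parameters vary in any way such that

$$k\to\infty,\qquad\log^+(M/\varepsilon)=o(k^2). \tag{14}$$

Put $\lambda=(M/\varepsilon)^{1/k}$, and from now on define $\nu\ge1$ and $N_*$ by

$$F(\nu)=\max\{\lambda/k,\ 2/e\},\qquad N_*=k\nu. \tag{15}$$

By Lemma 1, $N_*$ is comparable to $k+\lambda$, so (14) implies $\log N_*=o(k)$.

For a finite-dimensional space $S$, write $\mathcal K_S(t)=\sup_{f\in S}f(t)^2/\|f\|_2^2$. The projection estimate on $S$ has variance $\varepsilon^2\mathcal K_S(t)$ at $t$, and $\int\mathcal K_S=\dim S$.

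We also use Kolmogorov's orthonormal basis $\phi_0,\phi_1,\dots$ [8; 13, Chapter IV]. Its first $k$ members are the normalized Legendre polynomials. For $N\ge k$, the function $\phi_N$ is smooth, is even or odd, and satisfies

$$\int\phi_N^{(k)}f^{(k)}=d_N^{-2}\int\phi_Nf\qquad\text{whenever }f^{(k)}\in L_2. \tag{16}$$

Its derivatives of orders $k,\dots,2k-1$ vanish at $\pm1$.

**LEMMA 7.** *For $N\ge k\ge2$ we have $\phi_N(1)^2=k$ and $\|\phi_N^{(k)}\|_\infty\le N^C\omega_N^k$.*

*Proof.* Take $f=x\phi_N'$ in (16) and integrate by parts. This gives $k-\frac12=\phi_N(1)^2-\frac12$.

The function $u=\phi_N^{(k)}$, extended by zero, has $\|u\|_2=d_N^{-1}$ and $\|u^{(k)}\|_2=d_N^{-2}$. Hölder's inequality for its Fourier transform gives $\|u\|_\infty\le\|u'\|_2\le d_N^{-1-1/k}$. Now use Theorem 1. ∎

**LEMMA 8.** *Let $k\to\infty$, $N\ge k$, $\log N=o(k)$, and $N/k\to\nu_0\in[1,\infty]$. Then $\mathcal K_{S_{k,N}}/N\to\rho_{\nu_0}$ in $L_1(-1,1)$.*

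*Proof.* Both functions are even probability densities. By Scheffé's argument, it suffices to prove that $\liminf\mathcal K_{S_{k,N}}(t)/N\ge a/\pi$ whenever $0<t<1$ and $0<a<\pi\rho_{\nu_0}(t)$.

Choose $0<t_1<t_2<t$ and $a<a_1<a_2<\pi\rho_{\nu_0}(t_1)$. In the notation of Section 3, we then have $X\le t_1$ on $[\alpha,a_2N]$ for large $k$. Put $L=\sqrt{k\log N}$, so that $\log N=o(L)$ and $L=o(k)$. We claim that, for large $k$,

$$\Phi(x+iy)\le t_2|y|\qquad(|x|\le a_1N,\ |y|\le L). \tag{17}$$

If $\nu_0=\infty$, put $\gamma=a_1$, which is less than $\lim\omega/N=\pi/2$. Otherwise fix $\gamma$ strictly between the limits of $\alpha/N$ and $\omega/N$.

For $|x|\le\gamma N$, Lemma 2(ii) gives $\Phi\le L+k\log((\gamma N+L)/\omega)\le0$. For $\gamma N<|x|\le a_1N$ and $0<y\le L$, the derivative $\partial_y\Phi$ is the Poisson integral of $X$ plus $ky/(x^2+y^2)$. It is therefore at most $t_1+O(L/N)$. Since $\Phi(x)\le0$, this proves (17).

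Let $\chi$ be the convolution of $\mathbf 1_{[-aN,aN]}$ with the centered normal density of variance $L$, and put

$$f(x)=\frac1{2\pi}\int\chi(w)e^{iw(x-t)}\,dw=\frac{\sin aN(x-t)}{\pi(x-t)}\,e^{-L(x-t)^2/2}.$$

For $\tau$ as in Lemma 4,

$$\int f\,d\tau=\frac1{2\pi}\int\chi(w)e^{-iwt}V(w)\,dw .$$

Move the contour to $\operatorname{Im}w=-(t-t_2)L$ and use $|\chi(x+iy)|\le e^{y^2/(2L)}\chi(x)$. On $|x|\le a_1N$ apply Lemma 4 and (17). Elsewhere use $|V|\le e^L$. This gives

$$\Big|\int f\,d\tau\Big|\le N^C\Big(e^{-(t-t_2)^2L/2}+e^{2L-(a_1-a)^2N^2/(2L)}\Big)\to0 .$$

Hence $\operatorname{dist}_\infty(f,S_{k,N})\to0$. Since $f(t)=aN/\pi$ and $\|f\|_2^2\le aN/\pi$, the assertion follows. ∎

**THEOREM 3.** *Assume $2\le p\le\infty$ and (14). Let $\nu$ and $\rho_\nu$ be given by (15) and (8). With infima taken over all estimates:*

(i) $\displaystyle\inf_{\hat g}\sup_{g\in\mathcal W}E\|\hat g-g\|_2^2\sim\varepsilon^2k\nu$;

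(ii) $\displaystyle\inf_{\hat g}\sup_{g\in\mathcal W}E(\hat g(t)-g(t))^2\sim\varepsilon^2k\nu\,\rho_\nu(t)$, *locally uniformly for* $-1<t<1$;

(iii) $\displaystyle\inf_{\hat g}\sup_{g\in\mathcal W}E(\hat g(\pm1)-g(\pm1))^2\sim\varepsilon^2k^2(\nu-\tfrac12)$.

*In each case linear estimates attain the stated value asymptotically.*

*Proof.* Choose $\delta\to0$ with $\delta k/\log N_*\to\infty$, and put

$$N_+=\lceil(1+\delta)N_*\rceil,\qquad N_-=\max\{k,\lfloor(1-\delta)N_*\rfloor\}.$$

Both numbers are asymptotic to $N_*$. By Lemma 1, $\omega_N\ge\lambda N/N_*$ for $N\ge N_+$, and $\omega_N\le(1-\delta)\lambda$ for $k\le N<N_-$. So for every fixed $C$,

$$\sum_{N\ge N_+}N^C(\lambda/\omega_N)^k\to0,\qquad N_*^C\sum_{k\le N<N_-}(\omega_N/\lambda)^k\to0. \tag{18}$$

Let $S_+=S_{k,N_+}$ and $S_-=\operatorname{span}\{\phi_N:N<N_-\}$. By Theorem 1 and (18), $\operatorname{dist}_\infty(g,S_+)=o(\varepsilon)$ uniformly on $\mathcal W$. By Lemma 7 and (18), $\mathcal W$ eventually contains the $L_2$ ball of radius $\varepsilon N_*$ in $S_-$.

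(i) Projection on $S_+$ has risk at most $\varepsilon^2(N_++o(1))$. The ball in $S_-$ contains a cube with half-side $\varepsilon\sqrt{N_*}$. The minimax risk for a normal mean in $[-T,T]$ with unit variance tends to 1 as $T\to\infty$. A product of least favorable priors therefore gives the lower bound $(1-o(1))\varepsilon^2N_-$.

(ii) Let $\varepsilon^2r(t)$ be the minimax risk at $t$, either among all estimates or among linear ones. The bias of the projection on $S_+$ is at most $\operatorname{dist}_\infty(g,S_+)(1+\sqrt{2\mathcal K_{S_+}(t)})$, and $\mathcal K_{S_+}\ge\frac12$. For a lower bound, restrict $g$ to the multiples of the function that attains $\mathcal K_{S_-}(t)$. Uniformly on $[-1,1]$, we obtain

$$(1-o(1))\mathcal K_{S_-}\le r\le(1+o(1))\mathcal K_{S_+}. \tag{19}$$

We may assume that $\nu\to\nu_0\in[1,\infty]$. Both outer terms in (19) have integrals asymptotic to $N_*$. By Lemma 8, $r/N_*\to\rho_{\nu_0}$ in $L_1$.

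For $t,y\in(-1,1)$ put

$$b=\min\Big\{\frac{1-t}{1-y},\ \frac{1+t}{1+y}\Big\}\le1 .$$

The affine map with slope $b$ that takes $y$ to $t$ maps $[-1,1]$ into itself. Use only the observations on its image, and rescale. The noise level becomes $\varepsilon b^{-1/2}$ and the derivative bound becomes $Mb^{k-1/p}$. Since $r$ depends on $(M,\varepsilon)$ only through $M/\varepsilon$ and is nondecreasing in it, we get $r(t)\le r(y)/b$.

Thus the functions $\log r$ are locally Lipschitz, uniformly in the parameters. Their limit $\rho_{\nu_0}$ after normalization is positive and continuous, so convergence of $r/N_*$ in $L_1$ implies locally uniform convergence.

(iii) By Lemma 7, for $n_0\ge k$,

$$\sum_{N<n_0}\phi_N(1)^2=\frac{k^2}2+k(n_0-k).$$

With (19) this gives the lower bound. For the upper bound, project on $\operatorname{span}\{\phi_N:N<N_+\}$. The expansion of $g\in\mathcal W$ converges in the Sobolev norm, hence uniformly. By (16), $|\int g\phi_N|\le\sqrt2Md_N$ for $N\ge k$. The bias at $\pm1$ is therefore at most $\sqrt{2k}\,M\sum_{N\ge N_+}d_N$. This is $o(\varepsilon)$ by Theorem 1 and (18). ∎

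The case $\nu=1$ occurs exactly when $(2k/e)^{2k}\ge(M/\varepsilon)^2$. So the relation between $k$ and $n$ found in [11] has the form of the threshold beyond which $\mathcal W$ is asymptotically no harder than the polynomials of degree less than $k$.

In that case the minimax MSE at $t=0$ is asymptotic to $\varepsilon^2k/\pi$. This is the variance of the kernels in [11, Lemma 2] when their support fills the interval. At $t\ne0$, a symmetric window increases their variance over the minimax value by an asymptotic factor of at least $\sqrt{(1+|t|)/(1-|t|)}$.

We turn to the choice of the order. Let $\hat g_{k,N}$ be the projection estimate on $S_{k,N}$. As suggested in [11], we minimize the unbiased risk criterion of Rice [15] over both parameters. Thus $\tilde g$ is the estimate $\hat g_{k,N}$ that minimizes

$$-\|\hat g_{k,N}\|_2^2+2\varepsilon^2N$$

over all $2\le k\le N<\infty$. It depends on none of $k$, $M$, and $p$.

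**THEOREM 4.** *For $2\le p\le\infty$ and under (14), $\ \sup_{g\in\mathcal W}E\|\tilde g-g\|_2^2\sim\varepsilon^2k\nu$.*

*Proof.* The selection argument is standard; compare [10]. By scaling, let $\varepsilon=1$. For a pair $a$ of parameters, with dimension $N_a$, let $b_a$ be the component of $g$ orthogonal to the corresponding space. Let $\chi_a^2$ be the squared norm of the projected noise, and put $\mathcal R_a=\|b_a\|_2^2+N_a$.

The loss of the projection estimate is $\mathcal R_a+\chi_a^2-N_a$. Up to a term not depending on $a$, the criterion equals $\mathcal R_a+2\int b_a\,dB-(\chi_a^2-N_a)$. For fixed $0<\delta<1$ put

$$\Delta=\sup_a\Big(2\Big|\int b_a\,dB\Big|+|\chi_a^2-N_a|-\delta\mathcal R_a\Big)_+ .$$

By the normal and chi-square tail bounds, the term with index $a$ has expectation at most $C_\delta e^{-N_a/C_\delta}$. There are fewer than $N$ spaces of dimension $N$. Hence $E\Delta\le C_\delta'$ for every $g$, and in particular a minimizer $\tilde a$ exists almost surely.

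For each $a$ we have $(1-\delta)\mathcal R_{\tilde a}\le(1+\delta)\mathcal R_a+2\Delta$. The loss of $\tilde g$ is at most $(1+\delta)\mathcal R_{\tilde a}+\Delta$. Therefore

$$E\|\tilde g-g\|_2^2\le\frac{(1+\delta)^2}{1-\delta}\min_a\mathcal R_a+C_\delta'' .$$

Take $a=(k,N_+)$ from the proof of Theorem 3, and let $\delta\to0$ after passing to the limit. The lower bound is Theorem 3(i). ∎

Two questions are left open. The first is whether Theorem 2 holds under the sole condition $N-k\to\infty$. The second is whether there is a comparably explicit formula for classes in which several derivatives, of orders proportional to $N$, are bounded at once.
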